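\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\hp}{\widehat p}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A Sharp $k^{-1/5}$ Threshold for Nonincreasing Step Sizes in Cyclic Projection Gradient Algorithms with a Convex Proximity Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dey, Gibali and Reich solve the multi-split multiple-set implicit convex feasibility problem by gradient steps on a Bregman proximity function. Their simultaneous algorithms converge when this function is convex, whereas their cyclic theorem requires every component to be convex. They ask whether a projected cyclic algorithm converges under their local smoothness hypotheses, and they ask for a rate for the cyclic scheme.

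We settle both questions for the projected cyclic algorithm under those hypotheses, when the solution set is nonempty and bounded and only the sum of the components over one cycle is assumed to be convex. A nonincreasing steering sequence $\{\sigma_k\}$ yields convergence on every such problem if and only if $\sigma_k=O(k^{-1/5})$. For every other nonincreasing steering sequence, we construct a problem in $\R^4$ whose iterates, started at almost any point of a cube, accumulate at every point of a segment. Steps of order $k^{-1/5}$ give a dimension-free $O(k^{-4/5})$ rate for the proximity value of the last iterate, and a family of problems in $\R^3$ shows that no nonincreasing step sizes improve this worst-case order. Thus the $O(1/k)$ rate of the simultaneous algorithms does not carry over. The examples are Euclidean, apply also to the unprojected algorithm, and can be realized with a single real-analytic translation operator.
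\end{abstract}

\section{Introduction}

In an \textit{implicit} feasibility problem, the constraint sets move with the unknown point. Let $A_j:\R^n\to\R^{m_j}$ be linear operators, and let $C_i$ and $Q_h^j$ be point-to-set operators on $\R^n$ and $\R^{m_j}$ with nonempty, closed, and convex values. The \textit{multi-split multiple-set implicit convex feasibility problem} of Censor and Dey \cite{CD} asks for a point $x^*\in\R^n$ such that
\begin{equation}\label{P}
x^*\in\bigcap_{i=1}^rC_i(x^*)\quad\text{and}\quad A_jx^*\in\bigcap_{h=1}^{\ell_j}Q_h^j(A_jx^*),\quad j=1,\dots,t.\tag{MSMS-ICFP}
\end{equation}
It extends models used in sensor network positioning \cite{GTSC} and in image denoising \cite{CGLS}. We denote its solution set by $\varTheta$.

\subsection{Previous work and motivation}

Dey, Gibali and Reich \cite{DGR} study \eqref{P} for sets which move by translation. They minimize a proximity function $p_{f,g}$ with one nonnegative component for each constraint. If $p_{f,g}$ is convex, their simultaneous algorithms converge at the rate $O(1/k)$, under either global or local smoothness hypotheses \cite[Theorems 3.3, 3.5 and 3.8]{DGR}. Their cyclic projection gradient algorithm (CPGA) uses the steering step sizes of \cite{CDZ}, for instance
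\begin{equation}\label{power}
\sigma_k=\sigma_0(1+k/q)^{-\gamma},\qquad 0<\gamma\le1,
\end{equation}
where $q$ is the length of a cycle. They prove its convergence under the global hypotheses, provided that \emph{each} component is convex \cite[Theorem 3.6]{DGR}. Two of the questions left open in \cite[Section 5]{DGR} are the convergence of a projected cyclic algorithm under the local hypotheses and a rate for the cyclic scheme. We ask how much of the simultaneous theory remains true for the cyclic algorithm when only the sum is convex.

CPGA is an incremental gradient method. For convex components, the classical sufficient condition for convergence of the iterates of such methods is $\sum\sigma_k=\infty$ and $\sum\sigma_k^2<\infty$ \cite{NB}. For smooth convex components, the averaged iterate attains the rate $O(N^{-2/3})$ after $N$ cycles, and the rate $O(1/N)$ if the components have a common minimizer \cite{MKR}; see \cite{CaD} for the last iterate. For nonconvex components with a common minimizer, Nguyen and Tran \cite{NT} obtain $O(N^{-2/3})$ under conditions of Polyak--{\L}ojasiewicz and star-convexity type. Kim, Cha and Yun \cite{KCY} prove lower bounds which show that nonconvex components slow the method down on strongly convex sums.

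These results do not decide our question, because the components of $p_{f,g}$ lie between the convex and the general smooth functions. Their negative curvature is at most a constant times the square root of their value (Proposition~\ref{prop:weak}). This leads to the exponents $1/5$ and $4/5$, which, to our knowledge, are new in this setting.

We use several known ideas. The treatment of a whole cycle through function values follows \cite{MKR}, and Proposition~\ref{prop:weak} is a Bregman form of the weak convexity of convex-composite functions \cite{DP}. The mean width argument in Lemma~\ref{lem:width} is due to Manselli and Pucci \cite{MP} and, for proximal sequences, to Daniilidis, David, Durand-Cartagena and Lemenant \cite{DDDL}. Siegel and Wojtowytsch \cite{SW} used finite length to sharpen the decay of a convex function along its gradient flow. The passage to the last iterate adapts the suffix averaging of Shamir and Zhang \cite{SZ}. The drift in our examples is a discrete relative of the Lie bracket effect used in extremum seeking \cite{DSEJ}.

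\subsection{Main contributions}

All results refer to Assumption~\ref{ass} below. It consists of the local hypotheses of \cite{DGR}, consistency, and convexity of the sum of the components over one cycle.

\begin{enumerate}
\item A nonincreasing steering sequence makes every bounded sequence of the projected cyclic algorithm converge, on every problem, if and only if $\sigma_k=O(k^{-1/5})$ (Theorem~\ref{thm:main}). For \eqref{power}, the condition is $\gamma\ge1/5$. It is strictly weaker than the summability condition which a quasi-Fej\'er argument gives.

\item If $\varTheta$ is bounded, the steps \eqref{power} with $1/5\le\gamma<1$ give $p_{f,g}(x^k)=O(k^{\gamma-1})$, with a constant independent of the dimension (Theorem~\ref{thm:rate}).

\item The resulting exponent $4/5$ is optimal. For every $N$ there is a problem in $\R^3$, with constants independent of $N$, on which all nonincreasing steps in $(0,1]$ give $\min_{k\le N}p_{f,g}(x^k)\ge10^{-3}N^{-4/5}$ (Theorem~\ref{thm:lower}).

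\item For every nonincreasing steering sequence above the threshold, there is a problem in $\R^4$ whose iterates accumulate at every point of a segment (Theorem~\ref{thm:div}). This problem also satisfies the global hypotheses of \cite{DGR}. Hence convexity of the components cannot be replaced by convexity of their sum in \cite[Theorem 3.6]{DGR}.

\item Under Assumption~\ref{ass}, neither exponent improves for real-analytic translation operators (Section~\ref{sec:analytic}).
\end{enumerate}

\subsection{The organization of this paper}

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:alg} contains the algorithm, the threshold theorem, and the upper bounds. The examples are constructed in Section~\ref{sec:ex}, and their regularity is checked in the Appendix. Section~\ref{sec:con} lists some remaining questions.

\section{Preliminaries}\label{sec:pre}

All norms are Euclidean, and $P_C$ is the metric projection onto a nonempty, closed, and convex set $C$. For a differentiable strongly convex function $f$, put $D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The Bregman projection $P^f_C(x)$ minimizes $D_f(\cdot,x)$ over $C$. It is the unique point $\pi\in C$ such that
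\begin{equation}\label{VI}
\langle\nabla f(x)-\nabla f(\pi),y-\pi\rangle\le0\quad\text{for all }y\in C.
\end{equation}
Given such functions $f$ on $\R^n$ and $g_j$ on $\R^{m_j}$, and positive weights $\alpha_i$ and $\beta_h^j$, set
\[
\varphi_i(x):=D_f\big(P^f_{C_i(x)}(x),x\big),\qquad
\psi_h^j(x):=D_{g_j}\big(P^{g_j}_{Q_h^j(A_jx)}(A_jx),A_jx\big).
\]
The proximity function $p_{f,g}:=\sum_i\alpha_i\varphi_i+\sum_{j,h}\beta_h^j\psi_h^j$ vanishes exactly on $\varTheta$.

The cyclic control of \cite{DGR} is $i(k)=(k\bmod r)+1$, $j(k)=(k\bmod t)+1$, and $h(k)=(\lfloor k/t\rfloor\bmod\ell_{j(k)})+1$. It has the period $q:=\operatorname{lcm}\{r,t\ell_1,\dots,t\ell_t\}$. Put
\[
F_k:=\alpha_{i(k)}\varphi_{i(k)}+\beta^{j(k)}_{h(k)}\psi^{j(k)}_{h(k)},\qquad \hp:=F_0+\dots+F_{q-1}.
\]
The function $\hp$ is the proximity function in which each weight is multiplied by the number of visits to its constraint in one cycle. In particular, $p_{f,g}\le\hp\le q\,p_{f,g}$. By dividing the weights in the algorithm by these numbers, one can make $\hp$ equal to any prescribed $p_{f,g}$.

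\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(i)] The functions $f$ and $g_j$ are strongly convex and of class $\mathcal C^2$, with bounded and Lipschitz continuous Hessians.
\item[(ii)] We have $C_i(x)=\tilde g_i(x)+\varOmega_i$ and $Q_h^j(y)=p_h^j(y)+\tilde\varOmega_h^j$, where $\varOmega_i$ and $\tilde\varOmega_h^j$ are nonempty, closed, and convex. The translation operators $\tilde g_i$ and $p_h^j$ have bounded and Lipschitz continuous Jacobians.
\item[(iii)] For some positive numbers $R_i$ and $T_h^j$, the following set is convex:
\[
\K:=\big\{x\ \big|\ \|x-P^f_{C_i(x)}(x)\|\le R_i,\ \ \|A_jx-P^{g_j}_{Q_h^j(A_jx)}(A_jx)\|\le T_h^j\ \text{ for all }i,j,h\big\}.
\]
\item[(iv)] The set $\varTheta$ is nonempty, and $\hp$ is convex on $\K$.
\end{itemize}
\end{assumption}

These are the hypotheses of \cite[Theorem 3.8]{DGR}, written for $\hp$. The \emph{structural constants} are the moduli, bounds and Lipschitz constants in (i) and (ii), together with $\|A_j\|$, $R_i$, $T_h^j$, $q$, and the weights. They do not include the dimensions. Note that $\varTheta\subseteq\K$, and that $\hp$ is bounded on $\K$ in terms of the structural constants.

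\begin{lemma}[{\cite[Proposition 3.5 and the proof of Proposition 3.11]{DGR}}]\label{lem:DGR}
Under Assumption~\ref{ass}, the components are continuously differentiable, and, with $\pi:=P^f_{C_i(x)}(x)$,
\begin{equation}\label{grad}
\nabla\varphi_i(x)=\nabla^2f(x)(x-\pi)-J_{\tilde g_i}(x)^T\big(\nabla f(x)-\nabla f(\pi)\big).
\end{equation}
The gradient of each component is Lipschitz continuous on the closed set $\K$, with a constant depending only on the structural constants.
\end{lemma}

\begin{lemma}[see \cite{BC}]\label{lem:std}
Let $S\subseteq\R^n$ be nonempty, closed, and convex, and let $F\in\mathcal C^1(\R^n)$.
\begin{itemize}
\item[(a)] If $\nabla F$ is $L$-Lipschitz on $S$, then $|F(w)-F(x)-\langle\nabla F(x),w-x\rangle|\le\frac L2\|w-x\|^2$ for $x,w\in S$.
\item[(b)] If $F$ is convex on $S$ and $\tau>0$, then $\Pi(x):=\arg\min_{y\in S}\{\tau F(y)+\frac12\|y-x\|^2\}$ is nonexpansive, and
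\begin{equation}\label{prox}
\|\Pi(x)-w\|^2\le\|x-w\|^2-2\tau\big(F(\Pi(x))-F(w)\big)\quad\text{for all }w\in S.
\end{equation}
\end{itemize}
\end{lemma}

\begin{definition}[\cite{CDZ}]
Positive numbers $\sigma_k$ form a \emph{steering sequence} if $\sigma_k\to0$, $\sigma_{k+1}/\sigma_k\to1$, and $\sum_k\sigma_k=\infty$.
\end{definition}

The second condition gives $\sigma_{kq+s}/\sigma_{kq}\to1$ for each fixed $s$, so every steering sequence is $q$-steering in the sense of \cite{DGR}.

\section{A projected cyclic algorithm for MSMS-ICFP}\label{sec:alg}

Assumption~\ref{ass} is in force throughout this section. The letter $\Lambda$ denotes a constant which may change from line to line. Unless stated otherwise, it depends only on the structural constants and on an upper bound for the step sizes.

\subsection{Analytical properties of the components}

\begin{proposition}\label{prop:weak}
For all $k$ and all $x,w\in\R^n$,
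\begin{align}
\|\nabla F_k(x)\|&\le\Lambda\sqrt{F_k(x)},\label{self}\\
F_k(w)&\ge F_k(x)+\langle\nabla F_k(x),w-x\rangle-\Lambda\sqrt{F_k(x)}\,\|w-x\|^2.\label{weak}
\end{align}
Moreover, $\sqrt{F_k}$ and $\sqrt{\hp}$ are $\Lambda$-Lipschitz.
\end{proposition}

\begin{proof}
Up to the value of $\Lambda$, both inequalities are preserved by positive combinations of nonnegative functions and by composition with a linear operator. It therefore suffices to prove them for $\varphi(w)=D_f(\pi(w),w)$, where $\pi(w):=P^f_{\tilde g(w)+\varOmega}(w)$.

Fix $x$ and let $\nu:=\nabla f(x)-\nabla f(\pi(x))$. By Assumption~\ref{ass}(i), both $\|x-\pi(x)\|$ and $\|\nu\|$ are at most $\Lambda\sqrt{\varphi(x)}$. Hence \eqref{grad} gives \eqref{self}.

The point $\pi(w)-\tilde g(w)+\tilde g(x)$ lies in $\tilde g(x)+\varOmega$. Thus \eqref{VI} yields
\[
\varphi(w)\ge m(w):=\min_{v\in\R^n}\big\{D_f(v,w)+\langle\nu,\,v-\tilde g(w)+\tilde g(x)-\pi(x)\rangle\big\}.
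\]
The minimizer is $v(w)=(\nabla f)^{-1}(\nabla f(w)-\nu)$, which is of class $\mathcal C^1$, and
\[
\nabla m(w)=\nabla^2f(w)\big(w-v(w)\big)-J_{\tilde g}(w)^T\nu .
\]
Since $v(x)=\pi(x)$, we have $m(x)=\varphi(x)$ and $\nabla m(x)=\nabla\varphi(x)$. Strong convexity gives $\|w-v(w)\|\le\Lambda\|\nu\|$. The Jacobian of $w\mapsto w-v(w)$ is
\[
\nabla^2f(v(w))^{-1}\big(\nabla^2f(v(w))-\nabla^2f(w)\big),
\]
so its norm is also at most $\Lambda\|\nu\|$. Consequently, $\nabla m$ is $\Lambda\|\nu\|$-Lipschitz, and Lemma~\ref{lem:std}(a), applied to $m$, gives \eqref{weak}.

For the last assertion, use \eqref{self} to bound the gradients of $\sqrt{F_k+\epsilon}$ and $\sqrt{\hp+\epsilon}$, and let $\epsilon\downarrow0$.
\end{proof}

\subsection{The algorithm and its convergence}

\begin{algo}[Projected Cyclic Projection Gradient Algorithm]\label{alg}\leavevmode\\
\textbf{Input:} $x^0\in\K$ and a bounded sequence of positive step sizes $\{\sigma_k\}$.\\
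\textbf{For} $k=0,1,2,\dots$ compute
\[
x^{k+1}:=P_\K\big(x^k-\sigma_k\nabla F_k(x^k)\big).
\]
\end{algo}

Omitting $P_\K$ gives CPGA \cite[Algorithm 2]{DGR}.

\begin{theorem}\label{thm:main}
For a nonincreasing steering sequence $\{\sigma_k\}$, the following are equivalent.
\begin{itemize}
\item[(a)] $\sigma_k=O(k^{-1/5})$.
\item[(b)] For every problem satisfying Assumption~\ref{ass}, every bounded sequence generated by Algorithm~\ref{alg} converges to a point of $\varTheta$.
\item[(c)] For every problem satisfying Assumption~\ref{ass} with $\varTheta$ bounded, every sequence generated by Algorithm~\ref{alg} converges.
\end{itemize}
\end{theorem}

We prepare the proof with an estimate for one cycle and three lemmas. Write
\[
y^k:=x^{kq},\quad p_k:=\hp(y^k),\quad d_k:=\dist(y^k,\varTheta),\quad
\tau_k:=\max_{0\le s<q}\sigma_{kq+s},\quad v_k:=\tau_k-\min_{0\le s<q}\sigma_{kq+s}.
\]

\begin{proposition}\label{prop:cycle}
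There is a constant $\Lambda_0$, with the same dependence as $\Lambda$, such that
\begin{equation}\label{inner}
\|x^{kq+s}-y^k\|\le\Lambda_0\tau_k\sqrt{p_k}\qquad(0\le s\le q)
\end{equation}
and, for every $w\in\K$,
\begin{equation}\label{cycle}
\|y^{k+1}-w\|^2\le\|y^k-w\|^2-2\tau_k\big(p_k-\hp(w)\big)+\delta_k\min\big\{\|y^k-w\|,\|y^{k+1}-w\|\big\}+\delta_k',
\end{equation}
where $\delta_k:=\Lambda_0\big(\tau_k^2p_k^{3/4}+v_kp_k^{1/2}\big)$ and $\delta_k':=\Lambda_0\tau_k^2p_k$.
\end{proposition}

\begin{proof}
Write $y,p,\tau,v$ for $y^k,p_k,\tau_k,v_k$. Put $x_s:=x^{kq+s}$, $G_s:=\nabla F_s(x_s)$, and $G:=\sum_{s<q}G_s$. By Proposition~\ref{prop:weak},
\[
\|x_{s+1}-x_s\|\le\tau\|G_s\|\le\Lambda\tau\sqrt{F_s(x_s)},\qquad \sqrt{F_s(x_s)}\le\sqrt p+\Lambda\|x_s-y\|.
\]
Induction on $s$ gives \eqref{inner}, as well as $F_s(x_s)\le\Lambda p$ and $\|G_s\|\le\Lambda\sqrt p$. This proves \eqref{cycle} if $p=0$ or $w=y$. Assume now that $p>0$ and $R:=\|w-y\|>0$.

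Let $w':=y+\theta(w-y)\in\K$ with $\theta\in(0,1]$. By \eqref{weak}, Lemma~\ref{lem:DGR} and Lemma~\ref{lem:std}(a),
\begin{align*}
F_s(w')&\ge F_s(x_s)+\langle G_s,w'-x_s\rangle-\Lambda\sqrt p\,\|w'-x_s\|^2,\\
F_s(y)&\le F_s(x_s)+\langle G_s,y-x_s\rangle+\Lambda\|y-x_s\|^2.
\end{align*}
We subtract, sum over $s$, and use \eqref{inner} and the boundedness of $p$. This gives
\[
\theta\langle G,w-y\rangle\le\hp(w')-p+\Lambda\theta^2\sqrt p\,R^2+\Lambda\tau^2p .
\]
By convexity, $\hp(w')-p\le\theta(\hp(w)-p)$. Dividing by $\theta$ and choosing $\theta:=\min\{1,\tau p^{1/4}/R\}$, we obtain
\begin{equation}\label{subgrad}
\langle G,w-y\rangle\le\hp(w)-p+\Lambda\tau p^{3/4}R+\Lambda\tau^2p .
\end{equation}
The vectors $\nu_s:=x_s-\sigma_{kq+s}G_s-x_{s+1}$ satisfy $\|\nu_s\|\le\tau\|G_s\|$ and $\langle\nu_s,w-x_{s+1}\rangle\le0$. Hence $\langle\nu_s,w-y\rangle\le\Lambda\tau^2p$. Now insert
\[
y-x_q=\tau G+\sum_{s<q}(\sigma_{kq+s}-\tau)G_s+\sum_{s<q}\nu_s
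\]
into the inner product in $\|x_q-w\|^2=R^2+2\langle y-x_q,w-y\rangle+\|x_q-y\|^2$. By \eqref{subgrad} and \eqref{inner},
\[
\|x_q-w\|^2\le R^2-2\tau\big(p-\hp(w)\big)+\Lambda\big(\tau^2p^{3/4}+vp^{1/2}\big)R+\Lambda\tau^2p .
\]
Finally, $R\le\|x_q-w\|+\Lambda\tau\sqrt p$ and $v\le\tau$. Thus replacing the factor $R$ in the third term by $\|x_q-w\|$ costs at most $\Lambda\tau^2p$.
\end{proof}

\begin{lemma}\label{lem:dist}
If $\varTheta$ is bounded, then so is $\K$. If $\{\sigma_k\}$ is a steering sequence and $\{x^k\}$ is bounded, then $\dist(x^k,\varTheta)\to0$ and $\|x^{k+1}-x^k\|\to0$.
\end{lemma}

\begin{proof}
If the closed convex set $\K$ is unbounded, it contains a ray issuing from a point of $\varTheta$. On this ray $\hp$ is convex and bounded, hence nonincreasing, hence zero. So $\varTheta$ is unbounded.

Taking $w=P_\varTheta(y^k)$ in \eqref{cycle}, we get
\begin{equation}\label{dist}
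d_{k+1}^2\le d_k^2-2\tau_kp_k+\delta_kd_k+\delta_k'.
\end{equation}
The steering property gives $\sum\tau_k=\infty$, $v_k=o(\tau_k)$, and $\delta_kd_k+\delta_k'=o(\tau_k)$. Fix $\epsilon>0$. By compactness, there is $c>0$ such that $d_k\ge\epsilon$ implies $p_k\ge c$. For large $k$, it then also implies $d_{k+1}^2\le d_k^2-c\tau_k$. Thus $d_k<\epsilon$ infinitely often, and eventually $d_k$ can increase only from a value below $\epsilon$. Since $d_{k+1}-d_k\to0$ by \eqref{inner}, we have $\limsup d_k\le\epsilon$. Hence $d_k\to0$, and both assertions follow from \eqref{inner}.
\end{proof}

For a block of cycles $I=\{a,\dots,b-1\}$, define
\[
T_I:=\sum_{k\in I}\tau_k,\quad S_I:=\sum_{k\in I}\tau_k^5,\quad B_I:=\Big(\sum_{k\in I}\tau_kp_k\Big)^{1/2},\quad
E_I:=\sum_{k\in I}\delta_k+\Big(\sum_{k\in I}\delta_k'\Big)^{1/2}.
\]

\begin{lemma}\label{lem:block}
Let $\{\sigma_k\}$ be nonincreasing.
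\begin{itemize}
\item[(a)] $E_I\le\Lambda\big(S_I^{1/4}B_I^{1/2}+\tau_a^{1/2}\big)B_I$.
\item[(b)] If $w\in\K$ and $M:=\max_{a\le k\le b}\|y^k-w\|$, then
\[
\max\{M^2,2B_I^2\}\le\|y^a-w\|^2+2T_I\,\hp(w)+E_IM+E_I^2 .
\]
\item[(c)] If $\Lambda_0\tau_a\le1$ and $d_k\le d$ for $k\in I$, then $B_I\le\Lambda\big(d+S_I^{1/2}d^2\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) H\"older's inequality gives $\sum_I\tau_k^2p_k^{3/4}\le S_I^{1/4}B_I^{3/2}$. Since $v_k\le\tau_k-\tau_{k+1}$,
\[
\sum_Iv_kp_k^{1/2}\le\Big(\sum_Iv_k\Big)^{1/2}\Big(\sum_Iv_kp_k\Big)^{1/2}\le\tau_a^{1/2}B_I .
\]
Also, $\sum_I\delta_k'\le\Lambda_0\tau_aB_I^2$.

(b) Sum \eqref{cycle} over each initial segment of $I$.

(c) Here $\delta_k'\le\tau_kp_k$ on $I$, so summing \eqref{dist} and using (a) gives
\[
B_I^2\le d^2+dE_I\le d^2+\Lambda dS_I^{1/4}B_I^{3/2}+\Lambda dB_I .
\]
One of the three terms on the right is at least $B_I^2/3$, and each case implies the claim.
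\end{proof}

Let $\Pi_k$ be the operator of Lemma~\ref{lem:std}(b) for $S=\K$, $F=\hp$, and $\tau=\tau_k$. The \emph{proximal orbit of $x\in\K$ from time $a$} is defined by $w^a:=x$ and $w^{k+1}:=\Pi_k(w^k)$ for $k\ge a$. With $d\theta$ the uniform probability measure on the unit sphere, put
\[
W_a(x):=\int\sup_{k\ge a}\langle\theta,w^k\rangle\,d\theta .
\]
This is half the mean width of the orbit. Inequality \eqref{width} below is the estimate of \cite{MP,DDDL}, and we include its short proof. The Lipschitz continuity of $W_a$ will allow us to apply it to sequences which follow proximal orbits only approximately.

\begin{lemma}\label{lem:width}
The function $W_a$ is $1$-Lipschitz on $\K$, and $0\le W_a\le\dist(\cdot,\varTheta)$. There is $c(n)>0$ such that, along every proximal orbit from time $a$,
\begin{equation}\label{width}
W_a(w^a)-W_b(w^b)\ge c(n)\,\|w^k-w^a\|\qquad(a\le k\le b).
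\end{equation}
\end{lemma}

\begin{proof}
By \eqref{prox}, the orbit of $x$ stays in the ball of radius $\dist(x,\varTheta)$ about $P_\varTheta(x)$. Since linear functions have mean zero on the sphere, the two bounds follow. The Lipschitz property holds because each $\Pi_k$ is nonexpansive.

Inequality \eqref{prox} with $w=w^k$ shows that $\hp(w^k)$ is nonincreasing. With $w=w^l$, it then gives $\|w^k-w^l\|\le\|w^a-w^l\|$ for $a\le k\le l$. For $e_k:=w^k-w^a$, this means
\[
\|e_k\|^2\le2\langle e_k,e_l\rangle,\quad\text{and hence}\quad\|e_k\|\le2\|e_l\|\qquad(a\le k\le l).
\]
We may assume that some $e_l$ is nonzero. Let $U$ be the closure of $\{e_l/\|e_l\|\mid e_l\ne0\}$, and let $\xi$ be the point of least norm in its convex hull. Inner products of elements of $U$ are nonnegative. By Carath\'eodory's theorem, $\|\xi\|\ge\lambda:=(n+1)^{-1/2}$. By minimality, $\langle\xi/\|\xi\|,e_l\rangle\ge\lambda\|e_l\|$ for all $l$. Therefore each unit vector $\theta$ within distance $\lambda/2$ of $-\xi/\|\xi\|$ satisfies
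\[
\langle\theta,w^l\rangle\le\langle\theta,w^a\rangle-\tfrac\lambda2\|e_l\|\le\langle\theta,w^a\rangle-\tfrac\lambda4\|e_k\|\qquad(a\le k\le b\le l).
\]
On this spherical cap, the integrand of $W_b(w^b)$ is smaller than that of $W_a(w^a)$ by at least $\lambda\|e_k\|/4$. Elsewhere it is not larger. The measure of the cap depends only on $n$, so \eqref{width} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:dist} shows that (b) implies (c), and Theorem~\ref{thm:div} below shows that (c) implies (a). Assume (a), and let $\{x^k\}$ be bounded.

\emph{Step 1: choice of the blocks.} Put $t_k:=\tau_0+\dots+\tau_{k-1}$. Then $t_k\to\infty$, and $\tau_k^4t_k$ is bounded by (a). Let $k_j$ be the first index with $t_{k_j}\ge5^j$. For large $j$, let $T_j,S_j,B_j,E_j$ be the quantities associated with $I_j:=\{k_j,\dots,k_{j+1}-1\}$. Since $T_j=4\cdot5^j+o(1)$, eventually $T_j\le T_{j+1}/4$. Since $\tau_k^4=O(5^{-j})$ on $I_j$, the numbers $S_j$ are bounded. Lemmas~\ref{lem:dist} and~\ref{lem:block}(c) give $B_j\to0$. By Lemma~\ref{lem:block}(a), we can therefore fix $j_0$ such that
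\begin{equation}\label{small}
T_j\le\tfrac14T_{j+1}\quad\text{and}\quad\big(4+3/c(n)\big)E_j\le\tfrac14B_j\qquad(j\ge j_0).
\end{equation}
Let $\Delta_j:=\max_{k_j\le k\le k_{j+1}}\|y^k-y^{k_j}\|$. We shall prove that $\sum_j\Delta_j<\infty$.

\emph{Step 2: the displacements are controlled by the errors.} Let $\{w^k\}$ be the proximal orbit of $y^{k_j}$ from time $k_j$. Add \eqref{cycle} with $w=w^{k+1}$ to \eqref{prox} with $x=w^k$ and $w=y^k$. The function values cancel, and we get
\[
\|y^{k+1}-w^{k+1}\|^2\le\|y^k-w^k\|^2+\delta_k\|y^{k+1}-w^{k+1}\|+\delta_k' .
\]
Thus $e:=\max_{k_j\le k\le k_{j+1}}\|y^k-w^k\|$ satisfies $e^2\le e\sum_{I_j}\delta_k+\sum_{I_j}\delta_k'$, whence $e\le E_j$. By Lemma~\ref{lem:width},
\[
c(n)(\Delta_j-E_j)\le W_{k_j}(y^{k_j})-W_{k_{j+1}}(y^{k_{j+1}})+E_j .
\]
Summation gives, for every $J>j_0$,
\begin{equation}\label{sumD}
\sum_{j=j_0}^J\Delta_j\le\frac{d_{k_{j_0}}}{c(n)}+\Big(1+\frac1{c(n)}\Big)\sum_{j=j_0}^JE_j .
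\end{equation}

\emph{Step 3: the proximity values are controlled by the displacements.} Choose $l\in I_{j+1}$ with $p_l\le B_{j+1}^2/T_{j+1}$. Apply Lemma~\ref{lem:block}(b) to $I_j$ with $w=y^l$. Here $M\le2\Delta_j+\Delta_{j+1}$, and \eqref{small} gives $2B_j^2\le\frac12B_{j+1}^2+(M+E_j)^2$. Hence
\begin{equation}\label{hardy}
B_j\le\tfrac12B_{j+1}+2\Delta_j+\Delta_{j+1}+E_j .
\end{equation}

\emph{Step 4: convergence.} Let $\Sigma_J:=\sum_{j=j_0}^JB_j$. Sum \eqref{hardy} over $j_0\le j<J$, and use \eqref{sumD} and \eqref{small}:
\[
\tfrac12\Sigma_J\le B_J+\frac{3d_{k_{j_0}}}{c(n)}+\Big(4+\frac3{c(n)}\Big)\sum_{j=j_0}^JE_j\le B_J+\frac{3d_{k_{j_0}}}{c(n)}+\tfrac14\Sigma_J .
\]
Since $B_J\to0$, the series $\sum B_j$ converges. So do $\sum E_j$ and, by \eqref{sumD}, $\sum\Delta_j$. Therefore $\{y^k\}$ is a Cauchy sequence. By \eqref{inner} and Lemma~\ref{lem:dist}, $\{x^k\}$ converges to a point of $\varTheta$.
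\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item[(i)] For a bounded sequence and $w\in\varTheta$, Young's inequality gives $\delta_k\|y^k-w\|\le\tau_kp_k+O(\tau_k^5+v_k)$. For nonincreasing steps, \eqref{cycle} thus yields quasi-Fej\'er monotonicity if $\sum\sigma_k^5<\infty$. This condition misses the critical case $\gamma=1/5$ of \eqref{power}.
\item[(ii)] There is no threshold if every $F_k$ is convex on $\K$. In that case \eqref{self} gives
\[
\|x^{k+1}-w\|^2\le\|x^k-w\|^2-\sigma_k(2-\Lambda\sigma_k)F_k(x^k)\qquad(w\in\varTheta).
\]
For any steering sequence, the iterates are then eventually Fej\'er monotone, and Lemma~\ref{lem:dist} shows that they converge to a point of $\varTheta$.
\end{itemize}
\end{remark}

\subsection{Convergence rate of Algorithm~\ref{alg}}

\begin{theorem}\label{thm:rate}
Suppose that Assumption~\ref{ass} holds and that $\varTheta$ is bounded. Let $\{x^k\}$ be generated by Algorithm~\ref{alg} with the steps \eqref{power}, where $\sigma_0>0$ and $1/5\le\gamma<1$. Then
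\[
p_{f,g}(x^k)\le\hp(x^k)\le\Lambda(k+1)^{\gamma-1}\qquad(k\ge0),
\]
where $\Lambda$ depends only on the structural constants, $\sigma_0$, $\gamma$, and $\operatorname{diam}\K$. In particular, $\gamma=1/5$ gives the rate $O(k^{-4/5})$.
\end{theorem}

\begin{proof}
In this proof, $\Lambda$ has the dependence stated in the theorem. By \eqref{inner} and the Lipschitz continuity of $\sqrt{\hp}$, it suffices to show that $p_N\le\Lambda N^{\gamma-1}$. Since $\hp$ is bounded on $\K$, we may assume that $N\ge2$ and $\Lambda_0\tau_{a_0}\le1$, where $a_0:=\lceil N/2\rceil$.

For $a_0\le a\le N$, let $T_a,S_a,B_a,E_a$ refer to the block $\{a,\dots,N\}$. On these blocks, $\tau_k=\sigma_0(1+k)^{-\gamma}$ is comparable to $N^{-\gamma}$. Hence $S_a\le\Lambda(N-a+1)/N$. Parts (c) and (a) of Lemma~\ref{lem:block} give
\[
B_a\le\Lambda,\qquad E_a\le\Lambda\eta_aB_a,\qquad\text{where}\quad\eta_a:=\Big(\frac{N-a+1}N\Big)^{1/4}+N^{-\gamma/2}\le2 .
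\]
Let $\bar p_a:=B_a^2/T_a$. We claim that
\begin{equation}\label{suffix}
p_a\ge(1-\Lambda\eta_a)\bar p_a .
\end{equation}
This is clear if $p_a\ge\bar p_a$. Otherwise, apply Lemma~\ref{lem:block}(b) with $w=y^a$. It first gives $M^2\le2B_a^2+E_aM+E_a^2$, so that $M\le\Lambda B_a$. It then gives $2B_a^2\le2T_ap_a+\Lambda\eta_aB_a^2$, which is \eqref{suffix}.

For $a<N$, we have $T_{a+1}\bar p_{a+1}=T_a\bar p_a-\tau_ap_a$. By \eqref{suffix},
\[
\bar p_{a+1}\le\Big(1+\Lambda\frac{\eta_a\tau_a}{T_{a+1}}\Big)\bar p_a\le\Big(1+\Lambda\frac{\eta_a}{N-a}\Big)\bar p_a .
\]
Moreover,
\[
\sum_{a=a_0}^{N-1}\frac{\eta_a}{N-a}\le2N^{-1/4}\sum_{l=1}^Nl^{-3/4}+N^{-\gamma/2}(1+\log N)\le\Lambda .
\]
Therefore $p_N=\bar p_N\le\Lambda\bar p_{a_0}\le\Lambda/T_{a_0}\le\Lambda N^{\gamma-1}$.
\end{proof}

\section{Examples and lower bounds}\label{sec:ex}

\subsection{Three constraints with rotating residuals}

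We identify $\R^2$ with $\mathbb C$, and write $x=(z,u)\in\mathbb C\times\R$ if $n=3$ and $x=(z,u,\rho)$ if $n=4$. Let $\omega:=e^{2\pi\ii/3}$. Each example is specified by a real function $\phi$ and a complex function $a$ on $\R^n$ such that $\phi^2$ is convex, $|a|\le|\phi|$, and $|\phi|\le2$ on $[-2,2]^n$. Put $b:=\phi\sqrt{1-|a|^2/\phi^2}$, with $b:=0$ where $\phi=0$, and
\[
s_i(x):=\big(z+\omega^{i-1}a(x),\,b(x)\big),\qquad i=1,2,3 .
\]
If $n=4$, we append a zero coordinate to $s_i(x)$.

The problem has $r=3$, $\tilde g_i(x):=x-s_i(x)$, and $\varOmega_i:=\{0\}$. It has one split constraint, with $A_1$ the identity and the constant set $Q:=[-1,1]^n$. All Bregman functions are $\frac12\|\cdot\|^2$, and all weights equal one. With $R_i=5$ and $T_1^1=1$, we get the compact convex set $\K=\{x\mid\dist(x,Q)\le1\}$, because $\|s_i\|\le|z|+|\phi|<5$ there. We have $q=3$, $\varphi_i=\frac12\|s_i\|^2$, and
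\begin{equation}\label{Fk}
F_k(x)=\tfrac12|z|^2+\tfrac12\phi(x)^2+\re\big(\omega^ka(x)\bar z\big)+\tfrac12\dist^2(x,Q).
\end{equation}
Since $1+\omega+\omega^2=0$,
\begin{equation}\label{pex}
p_{f,g}=\tfrac32\big(|z|^2+\phi^2\big)+\tfrac12\dist^2(\cdot,Q),\qquad\hp=p_{f,g}+\dist^2(\cdot,Q).
\end{equation}
Both functions are convex on $\R^n$, and neither depends on $a$. The cyclic iterates do depend on $a$. The next lemma shows that, where $a=\mu e^{\ii\kappa u}$, they drift in the variable $u$ by an amount of order $\mu^2|\kappa|\sigma_k^2$ per step.

\begin{lemma}\label{lem:drift}
Let $\{\sigma_k\}\subset(0,1]$ be nonincreasing, $\mu>0$, and $\kappa\in\R\setminus\{0\}$. Suppose that $|z_{k'}|\le\mu$ and that, for $k'\le k<k''$,
\[
z_{k+1}=(1-\sigma_k)z_k-\sigma_k\mu\omega^ke^{\ii\kappa u_k},\qquad
u_{k+1}=u_k-\sigma_k\re\big(\ii\kappa\mu\omega^ke^{\ii\kappa u_k}\bar z_k\big)-\sigma_kh_k,
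\]
where the real numbers $h_k$ satisfy $\mu^2\kappa^2+|\kappa h_k|\le1/30$. Then, with sums over $k'\le k<k''$,
\begin{equation}\label{drift}
\operatorname{sgn}(\kappa)\Big(u_{k'}-u_{k''}-\sum\sigma_kh_k\Big)\ge\mu^2|\kappa|\Big(\frac14\sum\sigma_k^2-4\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $z_k=\mu\omega^ke^{\ii\kappa u_k}w_k$. The recursion becomes
\[
w_{k+1}=\bar\omega e^{-\ii\kappa(u_{k+1}-u_k)}\big((1-\sigma_k)w_k-\sigma_k\big),\qquad
u_k-u_{k+1}=\sigma_k\big(\mu^2\kappa\im w_k+h_k\big).
\]
By induction, $|w_k|\le1$. Hence $|\kappa(u_{k+1}-u_k)|\le\sigma_k/30$.

The map $w\mapsto\bar\omega((1-\sigma)w-\sigma)$ has the fixed point $w^*(\sigma):=\sigma/(1-\sigma-\omega)$. For $\sigma\in[0,1]$, we have $1\le|1-\sigma-\omega|^2\le3$, and therefore
\[
|w^*(\sigma)|\le\sigma,\qquad\im w^*(\sigma)\ge\frac{\sqrt3}6\,\sigma,\qquad\Big|\frac{dw^*}{d\sigma}\Big|\le\sqrt3 .
\]
It follows that $e_k:=|w_k-w^*(\sigma_k)|$ satisfies $e_{k'}\le2$ and
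\[
e_{k+1}\le(1-\sigma_k)e_k+\sigma_k^2/30+2(\sigma_k-\sigma_{k+1}).
\]
Summing, we obtain $\sum\sigma_ke_k\le4+\frac1{30}\sum\sigma_k^2$. Since $\frac{\sqrt3}6-\frac1{30}>\frac14$, this gives
\[
\sum\sigma_k\im w_k\ge\frac14\sum\sigma_k^2-4 .
\]
The left-hand side of \eqref{drift} equals $\mu^2|\kappa|\sum\sigma_k\im w_k$.
\end{proof}

We fix two smooth cutoff functions with values in $[0,1]$. The function $\chi$ on $\R$ is supported in $[3,9]$, equals one on $[5,7]$, and satisfies $|\chi'|\le1$. The function $\zeta$ on $\R^n$ has compact support and equals one on $[-3,3]^n$.

The Appendix shows that both examples below satisfy Assumption~\ref{ass} and the global Lipschitz hypotheses of \cite[Proposition 3.7]{DGR}, with absolute constants. In particular, the constant $L$ in the restriction $\sigma_k<2/L$ of \cite[Theorem 3.6]{DGR} is at most an absolute constant $L_0$.

\subsection{Optimality of the exponent $4/5$}

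\begin{example}\label{ex:rate}
Given $N\ge1$, let $n=3$, $\epsilon:=N^{-2/5}/16$, $\mu:=\epsilon/4$, $\kappa:=-\epsilon^{-1/2}$, and
\[
\phi(x):=\epsilon u,\qquad a(x):=\mu\,\chi(10u)\,\zeta(x)\,e^{\ii\kappa u}.
\]
Then $\varTheta=\{0\}$, and $p_{f,g}$ is a positive definite quadratic form on $Q$.
\end{example}

\begin{theorem}\label{thm:lower}
In Example~\ref{ex:rate}, let $x^0=(0,7/10)$. For every nonincreasing sequence $\{\sigma_k\}\subset(0,1]$, Algorithm~\ref{alg} and CPGA generate the same sequence, and
\[
\min_{0\le k\le N}p_{f,g}(x^k)\ge10^{-3}N^{-4/5}.
\]
\end{theorem}

\begin{proof}
Let $x^k=(z_k,u_k)$ be generated by CPGA. We claim that $|z_k|\le\mu$ and $0<u_k<1$ for all $k$. If this holds for some $k$, then \eqref{Fk} gives $z_{k+1}=(1-\sigma_k)z_k-\sigma_k\omega^ka(x^k)$ and
\[
|u_{k+1}-u_k|\le\epsilon^2+\mu^2(10+|\kappa|)\le2\epsilon^{3/2}\le1/32 .
\]
In addition, $u_{k+1}=(1-\sigma_k\epsilon^2)u_k$ unless $0.3\le u_k\le0.9$. The claim follows by induction. Thus the iterates stay in $Q\subset\K$, and the two algorithms agree.

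Suppose that $u_k<1/2$ for some $k\le N$, and let $k''$ be the first such index. Let $k'$ be the least index such that $u_k\le0.7$ for all $k'\le k<k''$. Then $u_{k'}\ge0.7-1/32$, so $u_{k'}-u_{k''}>1/8$. For $k'\le k<k''$, we have $10u_k\in[5,7]$. Lemma~\ref{lem:drift} applies with $h_k=\epsilon^2u_k$, because $\mu^2\kappa^2+|\kappa h_k|\le\epsilon/16+\epsilon^{3/2}<1/30$. Since $\kappa<0$ and $\mu^2|\kappa|=\epsilon^{3/2}/16$, it gives
\[
u_{k'}-u_{k''}\le\frac{\epsilon^{3/2}}4+\sum_{k=k'}^{k''-1}\Big(\epsilon^2\sigma_k-\frac{\epsilon^{3/2}}{64}\sigma_k^2\Big)\le\frac{\epsilon^{3/2}}4+16\epsilon^{5/2}N\le\frac1{256}+\frac1{64},
\]
where we maximized each summand over $\sigma_k$. This is a contradiction. Hence $u_k\ge1/2$ for $k\le N$, and \eqref{pex} gives $p_{f,g}(x^k)\ge3\epsilon^2/8>10^{-3}N^{-4/5}$.
\end{proof}

\begin{remark}\label{rem:scale}
Multiplying all weights by $c>0$ has the same effect on the iterates as multiplying all steps by $c$. It multiplies $p_{f,g}$ and $L$ by $c$. Thus a nonincreasing sequence with $\sigma_0>1$ obeys the lower bound $10^{-3}\sigma_0^{-1}N^{-4/5}$ on Example~\ref{ex:rate} with all weights equal to $1/\sigma_0$.
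\end{remark}

\subsection{Divergence above the threshold}

The next example uses the drift infinitely often. The coordinate $\rho$ decreases to zero through a sequence of bands, and consecutive bands drive $u$ in opposite directions.

\begin{example}\label{ex:div}
Let $\{\sigma_k\}\subset(0,1]$ be a nonincreasing steering sequence with $\sup_kk\sigma_k^5=\infty$. For $j\ge1$, put $\lambda_j:=10^{-j}$. Since $k\sigma_k\ge k\sigma_k^5$, we can choose indices $N_j$ such that
\[
N_j\sigma_{N_j}^5\ge\lambda_j^{-20}\quad\text{and}\quad\epsilon_{j+1}\le\epsilon_j/2,\qquad\text{where}\quad\epsilon_j:=\lambda_j^{-1}(N_j\sigma_{N_j})^{-1/2}.
\]
Then
\begin{equation}\label{param}
\epsilon_j\le\lambda_j^9,\qquad\sigma_{N_j}\epsilon_j^{-1/2}=\lambda_j^{1/2}\big(N_j\sigma_{N_j}^5\big)^{1/4}\ge\lambda_j^{-9/2}.
\end{equation}
Fix a smooth convex function $\eta$ with $\eta(v)=0$ for $v\le1$ and $\eta(v)=v-2$ for $v\ge3$. Let $n=4$, $\mu_j:=\epsilon_j\lambda_j^2$, $\kappa_j:=(-1)^j\epsilon_j^{-1/2}$, and
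\[
\phi(\rho):=\sum_{j\ge1}\epsilon_j\lambda_j\,\eta(|\rho|/\lambda_j),\qquad
a(x):=\zeta(x)\sum_{j\ge1}\mu_j\,\chi(|\rho|/\lambda_j)\,e^{\ii\kappa_ju}.
\]
The summands of $a$ have disjoint supports. The function $\phi$ is nonnegative, even, convex, and $2\epsilon_1$-Lipschitz, and it vanishes only at zero. Hence $\varTheta=\{0\}\times[-1,1]\times\{0\}$. On $[3\lambda_j,10\lambda_j]$, the summands of $\phi$ with index less than $j$ vanish, and the others are affine. On this interval, therefore,
\begin{equation}\label{band}
\epsilon_j\lambda_j\le\phi\le20\epsilon_j\lambda_j,\qquad\epsilon_j\le\phi'\le2\epsilon_j,\qquad\epsilon_j^2\lambda_j\le\phi\phi'\le40\epsilon_j^2\lambda_j .
\end{equation}
In particular, $|a|\le\phi/10$ everywhere.
\end{example}

\begin{theorem}\label{thm:div}
Let $\{\sigma_k\}$ be a nonincreasing steering sequence with $\sup_kk\sigma_k^5=\infty$. There is a problem in $\R^4$ with the following properties.
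\begin{itemize}
\item[(a)] It satisfies Assumption~\ref{ass}, and all hypotheses of \cite[Theorem 3.6]{DGR} except convexity of the individual components. Both $p_{f,g}$ and $\hp$ are convex on $\R^4$, and $\varTheta$ is a segment of length two.
\item[(b)] For every $x^0\in[-1,1]^4$ with nonzero last coordinate, Algorithm~\ref{alg} and CPGA generate the same sequence, and its set of accumulation points is all of $\varTheta$.
\end{itemize}
\end{theorem}

\begin{proof}
By the scaling in Remark~\ref{rem:scale}, we may assume that $\sigma_0<\min\{1,2/L_0\}$. We use Example~\ref{ex:div}, so (a) follows from \eqref{pex} and the Appendix. Let $x^k=(z_k,u_k,\rho_k)$ be generated by CPGA. By symmetry, we may assume that $\rho_0>0$. Put $h_k:=u_k-P_{[-1,1]}(u_k)$.

\emph{Step 1: the iterates stay in $\K$.} We show by induction that $z_k\in[-1,1]^2$, $|h_k|\le1$, and $0<\rho_k\le1$. At such a point, \eqref{Fk} gives
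\begin{align*}
z_{k+1}&=(1-\sigma_k)z_k-\sigma_k\omega^ka(x^k),\\
u_{k+1}&=u_k-\sigma_k\re\big(\omega^k\partial_ua(x^k)\bar z_k\big)-\sigma_kh_k,\\
\rho_{k+1}&=\rho_k-\sigma_k(\phi\phi')(\rho_k)-\sigma_k\re\big(\omega^k\partial_\rho a(x^k)\bar z_k\big).
\end{align*}
Since $|h_k|=\dist(u_k,[-1,1])$, it follows that
\begin{equation}\label{relax}
|z_{k+1}|\le(1-\sigma_k)|z_k|+\sigma_k|a(x^k)|,\qquad
|h_{k+1}|\le(1-\sigma_k)|h_k|+\sigma_k|z_k|\,|\partial_ua(x^k)| .
\end{equation}
If $\rho_k\in[3\lambda_j,9\lambda_j]$, then at $x^k$ we have
\begin{equation}\label{abounds}
|a|\le\mu_j,\qquad|\partial_ua|\le\mu_j|\kappa_j|=\epsilon_j^{1/2}\lambda_j^2,\qquad|\partial_\rho a|\le\epsilon_j\lambda_j .
\end{equation}
Outside these bands, $a$ and its derivatives vanish. Hence $z_{k+1}\in[-1,1]^2$, $|h_{k+1}|\le1$, and
\begin{equation}\label{slow}
|\rho_{k+1}-\rho_k|\le\rho_k/100 .
\end{equation}
Moreover, $\rho_{k+1}\le\rho_k$ if $\rho_k>0.9$. This completes the induction.

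Thus $x^k\in\K$ for all $k$, and the two algorithms agree. By Lemma~\ref{lem:dist}, $\dist(x^k,\varTheta)\to0$ and $u_{k+1}-u_k\to0$. It remains to prove that each of the inequalities $u_k<-1$ and $u_k>1$ holds infinitely often.

\emph{Step 2: the passage through a band.} Fix $J$ with $10\lambda_J<\rho_0$. For $j\ge J$, let $n_j$ be the first index with $\rho_k\le10\lambda_j$, and let $n_j'$ be the first with $\rho_k<9\lambda_j$. By \eqref{slow}, $\rho_{n_j}\ge9.9\lambda_j$.

For $n_j\le k<n_j'$, the function $a$ and its derivatives vanish at $x^k$, and $\rho_k-\rho_{k+1}=\sigma_k(\phi\phi')(\rho_k)$. By \eqref{band}, the sum of these step sizes is at least $1/(50\epsilon_j^2)$. Hence \eqref{relax} and \eqref{param} give
\[
\max\{|z_{n_j'}|,|h_{n_j'}|\}\le2e^{-1/(50\epsilon_j^2)}\le\epsilon_j^2\le\epsilon_j^{3/2}\lambda_j^4=\mu_j^2|\kappa_j|\le\mu_j .
\]
We claim that
\begin{equation}\label{inband}
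\lambda_j<\rho_k<9\lambda_j,\qquad|z_k|\le\mu_j,\qquad|h_k|\le\mu_j^2|\kappa_j|\qquad(n_j'\le k<n_{j+1}).
\end{equation}
This holds for $k=n_j'$. If it holds for some $k$, then only the $j$th summand of $a$ is present at $x^k$. So \eqref{relax} and \eqref{abounds} preserve the last two bounds. By \eqref{band}, we also have $|z_k|\,|\partial_\rho a(x^k)|\le\epsilon_j^2\lambda_j^3\le\frac12(\phi\phi')(\rho_k)$ whenever $\partial_\rho a(x^k)\ne0$. Thus $\rho_{k+1}<\rho_k$, and \eqref{inband} follows. We have also shown that
\begin{equation}\label{clock}
\tfrac12\sigma_k(\phi\phi')(\rho_k)\le\rho_k-\rho_{k+1}\le\tfrac32\sigma_k(\phi\phi')(\rho_k)\qquad(k\ge n_J).
\end{equation}

\emph{Step 3: the size of the drift.} Let $j$ be large. By \eqref{clock} and \eqref{slow}, the indices with $5\lambda_j\le\rho_k\le7\lambda_j$ form an interval $k'\le k<k''$, and $\rho_{k'}-\rho_{k''}\ge\lambda_j$. By \eqref{band} and \eqref{clock},
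\[
\sum_{k=k'}^{k''-1}\sigma_k\ge\frac1{60\epsilon_j^2}.
\]
Since $\phi\phi'$ is nondecreasing, $(\phi\phi')(\rho_k)\ge\epsilon_j^2\lambda_j$ for $n_J\le k<k''$. As $\rho_{n_J}\le1$, \eqref{clock} also gives
\[
\sum_{k=n_J}^{k''-1}\sigma_k\le\frac2{\epsilon_j^2\lambda_j}=2\lambda_jN_j\sigma_{N_j}.
\]
If $k''>N_j$, the left-hand side would be at least $(N_j-n_J)\sigma_{N_j}$, which is impossible for large $j$. Hence $\sigma_k\ge\sigma_{N_j}$ for $k<k''$, and \eqref{param} yields
\begin{equation}\label{big}
\mu_j^2|\kappa_j|\sum_{k=k'}^{k''-1}\sigma_k^2\ge\frac{\lambda_j^4\,\sigma_{N_j}\epsilon_j^{-1/2}}{60}\ge\frac{\lambda_j^{-1/2}}{60}\longrightarrow\infty .
\end{equation}

\emph{Step 4: oscillation.} By \eqref{inband}, Lemma~\ref{lem:drift} applies on $k'\le k<k''$ with $\mu=\mu_j$ and $\kappa=\kappa_j$, because $\mu_j^2\kappa_j^2+|\kappa_jh_k|\le2\epsilon_j\lambda_j^4<1/30$. By \eqref{big}, the right-hand side of \eqref{drift} exceeds $4$ for large $j$.

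Let $j$ be large and even. If $u_k\ge-1$ for all $k'\le k<k''$, then $h_k\ge0$ for these indices, and \eqref{drift} gives $u_{k'}-u_{k''}>4$. This contradicts $|u_k|\le2$. So $u_k<-1$ for one of these indices. In the same way, for large odd $j$, one of them has $u_k>1$.
\end{proof}

\subsection{Analytic translation operators}\label{sec:analytic}

We have controlled only two derivatives of the translation operators above. This is not the source of the two exponents, because the oscillations can be transferred to the fixed convex sets. Let $H(x):=\sqrt{1+\|x\|^2}$ and $\Gamma(x):=(x,-H(x),0)\in\R^{n+2}$.

\begin{proposition}\label{prop:lift}
Let $s:\R^n\to\R^n$ have a Lipschitz continuous Jacobian. For all sufficiently small $c>0$, there is a compact convex set $\varOmega\subset\R^{n+2}$ such that
\[
\dist(\Gamma(x),\varOmega)=c\|s(x)\|\quad\text{for all }x\in U:=[-3,3]^n .
\]
The admissible range of $c$ depends only on $n$, on the Lipschitz constant of $J_s$, and on bounds for $s$ and $J_s$ on $U$.
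\end{proposition}

\begin{proof}
Here $\Lambda$ depends only on the quantities just listed. For $x\in U$, put $d(x):=c\|s(x)\|$, and choose a unit vector $e_x$ with $s(x)=\|s(x)\|e_x$. For small $c$, the vector $\xi_x:=cJ_s(x)^Te_x+\frac14\nabla H(x)$ has norm at most $1/2$. The unit vectors $\nu_x:=\big(\xi_x,\frac14,\sqrt{15/16-\|\xi_x\|^2}\big)$ then satisfy
\[
\|\nu_x-\nu_y\|^2\le\Lambda\big(c^2\|e_x-e_y\|^2+\|x-y\|^2\big)\qquad(x,y\in U).
\]
Let $\varOmega$ be the closed convex hull of the points $\pi_x:=\Gamma(x)-d(x)\nu_x$, $x\in U$. For $x,y\in U$,
\begin{align*}
\langle\nu_x,\pi_y-\pi_x\rangle&=c\big\langle e_x,s(x)+J_s(x)(y-x)\big\rangle-d(y)\langle\nu_x,\nu_y\rangle-\tfrac14D_H(y,x)\\
&\le\tfrac12d(y)\big(\|\nu_x-\nu_y\|^2-\|e_x-e_y\|^2\big)+\Lambda c\|x-y\|^2-\tfrac14D_H(y,x).
\end{align*}
Since $d\le\Lambda c$ on $U$, for small $c$ this is at most $\Lambda c\|x-y\|^2-\frac14D_H(y,x)$. The latter is nonpositive for small $c$, because $H$ is strongly convex on $U$. By \eqref{VI}, $P_\varOmega(\Gamma(x))=\pi_x$.
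\end{proof}

Apply Proposition~\ref{prop:lift} to $s_1,s_2,s_3$ in either example, with one absolute constant $c$, and call the resulting sets $\tilde\varOmega_1^1,\tilde\varOmega_2^1,\tilde\varOmega_3^1$. Consider the Euclidean problem with $r=t=1$, $\ell_1=3$, and
\[
C_1\equiv Q,\qquad A_1x:=(x,0,0),\qquad p_h^1(y):=\big(0,H(y_1,\dots,y_n),0\big)\quad(h=1,2,3).
\]
Take $\alpha_1=R_1=1$, $\beta_h^1=c^{-2}$, and $T_h^1=5c$. Since $A_1x-p_h^1(A_1x)=\Gamma(x)$, the functions $F_k$ of this problem agree with \eqref{Fk} on $U$, and the sets $\K$ and $\varTheta$ are unchanged. Hence Assumption~\ref{ass}, the conclusion of Theorem~\ref{thm:lower}, and Theorem~\ref{thm:div}(b) all hold with this single real-analytic translation operator.

\section{Conclusion}\label{sec:con}

Under the local hypotheses of \cite{DGR}, with a nonempty bounded solution set and a convex sum over each cycle, the nonincreasing steering sequences which guarantee convergence of the projected cyclic algorithm are exactly those with $\sigma_k=O(k^{-1/5})$. Among nonincreasing step sizes, the best worst-case order of the proximity values is $k^{-4/5}$, and it is attained by the largest steps that this condition allows.

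Our examples use three moving sets and a fixed cyclic order. We do not know the threshold for two moving sets, or for an order which is reversed after each cycle. Nonmonotone steering sequences are not covered by Theorem~\ref{thm:main}. Finally, the critical case of that theorem relies on the constant $c(n)$, and it is open whether the steps \eqref{power} with $\gamma=1/5$ give weak convergence in infinite-dimensional Hilbert spaces.

\appendix
\section*{Appendix}
\section{Details for Examples \ref{ex:rate} and \ref{ex:div}}

All implied constants here are absolute. We first check that $a$ and $b$ are of class $\mathcal C^2$, with bounded first and second derivatives.

In Example~\ref{ex:rate}, the derivatives of $a$ of order at most two are $O(\mu\kappa^2)=O(1)$. Since $|a|\le\frac56|\phi|$, the quotient $b/\epsilon$ is a smooth function which does not depend on $N$ and equals $u$ outside a compact set.

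In Example~\ref{ex:div}, the functions $a$, $b$ and $\phi$ are smooth where $\rho\ne0$. For $|\rho|\ge1$, we have $a=0$, and $b=\phi$ is affine in $|\rho|$. Consider the region $\lambda_j\le|\rho|\le10\lambda_j$, and let $l\in\{0,1,2\}$.
\begin{itemize}
\item Since $|\kappa_j|\ge1/\lambda_j$, the derivatives of $a$ of order $l$ are $O(\mu_j\kappa_j^2)=O(\lambda_j^2)$.
\item Only the $j$th summand of $\phi$ can fail to be affine in $|\rho|$ here, and those of smaller index vanish. So the derivatives of $\phi$ of order $l$ are $O(\epsilon_j\lambda_j^{1-l})$.
\item By \eqref{band}, the smooth function $|a|/\phi=\mu_j\chi(|\rho|/\lambda_j)\zeta/\phi$ is at most $1/10$, and its derivatives of order $l$ are $O(\lambda_j^{1-l})$. Hence the derivatives of $b$ of order $l$ are $O(\epsilon_j\lambda_j^{1-l})$.
\end{itemize}
By \eqref{param}, all these bounds are $O(\lambda_j^2)$, and so they tend to zero as $\rho\to0$. Thus $a$, $b$ and $\phi$ are of class $\mathcal C^2$ across the hyperplane $\rho=0$, with bounded first and second derivatives. This verifies Assumption~\ref{ass}(ii). Its other parts were checked in Section~\ref{sec:ex}.

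The global hypotheses of \cite[Proposition 3.7]{DGR} require the two terms in \eqref{grad}, and their counterparts for the split constraint, to be Lipschitz continuous on $\R^n$. For $\varphi_i$ these terms are, up to sign, $s_i$ and $\nabla\varphi_i-s_i$. The map $s_i$ is Lipschitz by the above. So is $\nabla\varphi_i$, because
\[
\varphi_i=\tfrac12|z|^2+\tfrac12\phi^2+\re\big(\omega^{i-1}a\bar z\big),
\]
the Hessian of $\phi^2$ is bounded, and $a$ is supported in the fixed compact support of $\zeta$. For the constant set $Q$, the two terms are $x-P_Q(x)$ and $0$. All these Lipschitz constants are absolute, which gives the constant $L_0$.

\end{document}
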